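# A SHORT PROOF OF SUPERCONVERGENCE FOR A CONTROL-CONSTRAINED ELLIPTIC PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear-quadratic elliptic optimal control problem with constant control bounds is considered on a convex planar domain of class $C^{1,1}$, with Lipschitz leading coefficients and a desired state in $L^s$, $s>2$. Piecewise constant controls and linear finite elements are used on quasi-uniform meshes. Meyer and Rösch showed that the centroid values of the discrete control, and the projected discrete adjoint state, are accurate of order $h^2$ in $L^2$, provided that the triangles on which the optimal control has a kink have total area $O(h)$. We give a short proof of both estimates which treats all triangles alike and does not need this proviso. It rests on an elementary observation: on $H^2$-functions, taking cell averages commutes with taking absolute values up to $O(h^2)$ in $L^1$.

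**Keywords:** Linear-quadratic optimal control, control constraints, finite elements, post-processing, superconvergence, active set.

**AMS subject classification:** 49K20, 49M25, 65N30

## 1. Introduction

We study finite element approximations of the problem of minimizing

$$J(u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2, \tag{1.1}$$

where the state $y$ solves

$$Ay+a_0y=u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\Gamma, \tag{1.2}$$

and the control is taken from

$$U_{ad}=\{u\in L^2(\Omega):\ a\le u\le b\ \text{ a.e. in }\Omega\}. \tag{1.3}$$

Here $\Omega\subset\mathbb R^2$ is a bounded convex domain with $C^{1,1}$ boundary $\Gamma$, the operator $Ay=-\sum_{i,j=1}^2D_i(a_{ij}D_jy)$ is elliptic, and $\nu>0$ and $a\le b$ are real numbers.

Piecewise constant controls converge with order $h$; see Falk [7], Geveci [8], and Arada, Casas, and Tröltzsch [2]. Hinze [10] obtained the order $h^2$ by leaving the control undiscretized. Meyer and Rösch [11] reached the order $h^2$ for the fully discrete problem by projecting the discrete adjoint state onto $[a,b]$ afterwards. Their proof separates the triangles on which the optimal control is smooth from the union $K_1$ of the remaining ones. The smooth part is handled by a quadrature estimate for products. The other part is handled by a maximum norm estimate for finite element solutions together with the hypothesis

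$$|K_1|\le ch, \tag{1.4}$$

which is assumption (A3) of [11].

The method was carried over to the Stokes equations by Rösch and Vexler [14], to nonconvex domains by Apel, Rösch, and Winkler [1], to gradient schemes by Droniou, Nataraj, and Shylaja [6], and to pointwise tracking by Behringer, Meidner, and Vexler [3]. All proofs known to us retain the splitting of the mesh and a hypothesis like (1.4); see, for instance, [6, (A4)] and [3, Assumption 1].

We prove the two main results of [11], Theorems 2.3 and 2.4 there, under the assumptions of that paper on the data and the meshes, but without (1.4). The simplification comes from comparing the discrete control with the *projected cell averages* of the scaled exact adjoint state. The kinks then enter only through the defect in the triangle inequality,

$$\int_E|g|\,dx-\Big|\int_Eg\,dx\Big|.$$

This defect grows with the set $E$. Each cell can therefore be replaced by a disc, and the mesh disappears from the estimate. We need no classification of the triangles, no estimate for products, and no maximum norm estimate for finite element solutions. The error bound for the post-processed control uses neither centroids nor quadrature.

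Several ingredients are not new. The comparison with an auxiliary piecewise constant control by monotonicity is that of [11]. Duality arguments that use the orthogonality of cell averages are familiar from later work such as [1, 14]. The idea that the absolute value preserves second order smoothness in an $L^1$-sense belongs to the theory of superposition operators; see Bourdaud and Meyer [4], Oswald [12], and Savaré [15]. It motivated Lemma 3.1 below, but no result from these three papers is used. We have not found Lemma 3.1 itself in the literature.

Section 2 describes the discrete problem and states the theorems. Three lemmas are proved in section 3, and the theorems are deduced in section 4. Section 5 gives an example which is covered by the theorems although (1.4) fails.

## 2. Discretization and superconvergence results

The coefficients $a_{ij}=a_{ji}\in C^{0,1}(\bar\Omega)$ are assumed to be uniformly elliptic. Further, $0\le a_0\in L^\infty(\Omega)$, and $y_d\in L^s(\Omega)$ for some $2<s<\infty$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the inner product of $L^2(\Omega)$. The letter $c$ denotes constants that may depend on the data and on the numbers $\rho,\sigma$ below, but not on $h$.

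Let $(T_h)$ be a family of conforming triangulations, where $h$ is the largest diameter of a triangle in $T_h$. As in [11], we require the following.

**(A1)** There are $\rho,\sigma>0$ such that every $T\in T_h$ has diameter at least $h/\rho$ and contains a disc of diameter at least $\operatorname{diam}(T)/\sigma$.

**(A2)** The interior $\Omega_h$ of the union of the triangles is convex, and the mesh vertices on $\partial\Omega_h$ lie on $\Gamma$.

Let $\hat T$ be the cell obtained from $T$ by replacing each edge on $\partial\Omega_h$ by the arc of $\Gamma$ over it. Thus $\hat T\supset T$, with equality for interior triangles, and the cells $\hat T$ partition $\Omega$ up to null sets. For small $h$, the arc over an edge of length $\ell$ has length at most $2\ell$ and stays within distance $c\ell^2$ of the edge. Together with (A1), this gives the usual bounds (cf. [13, §5.2]; they are trivial for $h$ bounded away from zero)

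$$r:=\max_{T\in T_h}\operatorname{diam}\hat T\le ch,\qquad h^2\le c|T|\le c|\hat T|,\qquad |\Omega\setminus\Omega_h|\le ch^2. \tag{2.1}$$

The space $U_h$ consists of the functions that are constant on every $\hat T$, and $U_h^{ad}=U_h\cap U_{ad}$. The $L^2$-orthogonal projection $Q$ onto $U_h$ is given by the cell averages

$$Qf=\frac1{|\hat T|}\int_{\hat T}f\,dx\quad\text{on }\hat T.$$

The space $V_h\subset H_0^1(\Omega)$ consists of the continuous functions that are affine on every $T$ and vanish outside $\Omega_h$.

For $f\in L^2(\Omega)$, let $Sf\in H^1_0(\Omega)$ be the weak solution of (1.2) with right-hand side $f$, and let $S_hf\in V_h$ be its Galerkin approximation. Both $S$ and $S_h$ are self-adjoint on $L^2(\Omega)$, and coercivity bounds their norms independently of $h$. We quote two textbook facts about the linear equation: elliptic regularity [9, Theorem 9.15 and Lemma 9.17], and the Aubin–Nitsche estimate on convex curved domains [13, §5.2].

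**Lemma 2.1.** *For $t\in\{2,s\}$ and $f\in L^t(\Omega)$, we have*

$$\|Sf\|_{W^{2,t}(\Omega)}\le c\|f\|_{L^t(\Omega)}. \tag{2.2}$$

*If (A1) and (A2) hold, then every $f\in L^2(\Omega)$ satisfies*

$$\|(S-S_h)f\|\le ch^2\|f\|. \tag{2.3}$$

Since $H^2(\Omega)\hookrightarrow L^s(\Omega)$ and $W^{2,s}(\Omega)\hookrightarrow C^{0,1}(\bar\Omega)$, two applications of (2.2) yield

$$\|S^2f\|_{C^{0,1}(\bar\Omega)}\le c\|f\|. \tag{2.4}$$

The discrete problem reads

$$\min_{u\in U_h^{ad}}\ \frac12\|S_hu-y_d\|^2+\frac\nu2\|u\|^2. \tag{2.5}$$

By strict convexity, (1.1)–(1.3) and (2.5) have unique solutions, denoted by $\bar u$ and $u_h$. We introduce the adjoint states and the pointwise projection

$$p(u)=S(Su-y_d),\qquad p_h(u)=S_h(S_hu-y_d),\qquad \Pi t=\max(a,\min(b,t)),$$

and we abbreviate

$$\bar p=p(\bar u),\qquad q=-\bar p/\nu .$$

By (2.2), $q$ belongs to $W^{2,s}(\Omega)$. In particular, it is Lipschitz continuous.

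**Lemma 2.2.** *The controls $\bar u$ and $u_h$ are characterized by*

$$\bar u=\Pi q,\qquad u_h=\Pi\Big(-\frac1\nu Qp_h(u_h)\Big). \tag{2.6}$$

*Proof.* The first formula is the classical optimality condition [16, Theorem 2.28]. The optimality condition for (2.5) is $(p_h(u_h)+\nu u_h,v-u_h)\ge0$ for all $v\in U_h^{ad}$. Since $v-u_h\in U_h$, we may replace $p_h(u_h)$ by $Qp_h(u_h)$. The inequality then decouples into one scalar inequality per cell, and this is the second formula. $\square$

Let $x_T$ be the centroid of $T$. For continuous $f$, define $Rf\in U_h$ by $Rf=f(x_T)$ on $\hat T$. The first theorem compares $u_h$ with $w_h=R\bar u$.

**Theorem 2.3.** *Under the above assumptions on the data and under (A1) and (A2),*

$$\|u_h-w_h\|_{L^2(\Omega)}\le ch^2.$$

The second theorem concerns the post-processed control $\tilde u=\Pi\big(-\frac1\nu p_h(u_h)\big)$.

**Theorem 2.4.** *Under the above assumptions on the data and under (A1) and (A2),*

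$$\|\bar u-\tilde u\|_{L^2(\Omega)}\le ch^2.$$

Both theorems are proved in section 4.

## 3. Auxiliary results

From now on, (A1) and (A2) are in force. The first lemma takes care of all kinks of the control.

**Lemma 3.1.** *Every $g\in H^2(\Omega)$ satisfies*

$$\big\|\,Q|g|-|Qg|\,\big\|_{L^1(\Omega)}\le ch^2\|g\|_{H^2(\Omega)}.$$

*Proof.* Extend $g$ to a function in $H^2(\mathbb R^2)$ supported in a fixed disc, such that $\|D^2g\|_{L^1(\mathbb R^2)}\le c\|g\|_{H^2(\Omega)}$. Let $g^\pm=\max(\pm g,0)$. The quantity

$$\delta(E):=\int_E|g|\,dx-\Big|\int_Eg\,dx\Big|=2\min\Big(\int_Eg^+dx,\ \int_Eg^-dx\Big)$$

is nonnegative and nondecreasing with respect to the measurable set $E$.

Let $B_x$ be the closed disc with center $x$ and radius $r$, and let $Mf(x)$ be the mean value of $f$ over $B_x$. If $x\in\hat T$, then $\hat T\subset B_x$, and $|B_x|\le c|\hat T|$ by (2.1). Hence, for a.a. $x\in\Omega$,

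$$0\le\big(Q|g|-|Qg|\big)(x)=\frac{\delta(\hat T)}{|\hat T|}\le c\,\frac{\delta(B_x)}{|B_x|}=c\,\big(M|g|-|Mg|\big)(x).$$

The right-hand side is nonnegative on all of $\mathbb R^2$, and $\int_{\mathbb R^2}M|g|\,dx=\int_{\mathbb R^2}|g|\,dx$ by Fubini's theorem. Therefore,

$$\big\|\,Q|g|-|Qg|\,\big\|_{L^1(\Omega)}\le c\int_{\mathbb R^2}\big(|g|-|Mg|\big)\,dx\le c\,\|g-Mg\|_{L^1(\mathbb R^2)}.$$

In Taylor's formula, the linear term has mean value zero over a disc, so that

$$Mg(x)-g(x)=\frac1{\pi r^2}\int_{|\xi|\le r}\int_0^1(1-t)\,\xi^\top D^2g(x+t\xi)\,\xi\,dt\,d\xi .$$

This holds for smooth $g$, and by density for our $g$ and a.a. $x$. Integration over $x$ gives $\|g-Mg\|_{L^1(\mathbb R^2)}\le r^2\|D^2g\|_{L^1(\mathbb R^2)}$, and $r\le ch$. $\square$

Guided by (2.6), we choose the comparison control

$$v_h=\Pi(Qq)\in U_h^{ad}.$$

Since $\Pi t=\frac12\big(a+b+|t-a|-|t-b|\big)$ and $Q$ preserves constants, Lemma 3.1 with $g=q-a$ and $g=q-b$ shows that

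$$\|Q\bar u-v_h\|_{L^1(\Omega)}=\|Q(\Pi q)-\Pi(Qq)\|_{L^1(\Omega)}\le ch^2. \tag{3.1}$$

**Lemma 3.2.** *The discrete adjoint state associated with $v_h$ satisfies*

$$\|\bar p-p_h(v_h)\|\le ch^2.$$

*Proof.* Let $z\in C^{0,1}(\bar\Omega)$. By the orthogonality of $Q$,

$$(\bar u-v_h,z)=(\bar u-Q\bar u,\,z-Qz)+(Q\bar u-v_h,\,z).$$

A Lipschitz function differs from its cell average by at most $r$ times its Lipschitz constant. This applies to $z$ and to $\bar u=\Pi q$. Using (3.1) for the last term, we obtain

$$|(\bar u-v_h,z)|\le ch^2\|z\|_{C^{0,1}(\bar\Omega)}.$$

Put $d=\bar p-p(v_h)=S^2(\bar u-v_h)$ and take $z=S^2d$. Then (2.4) gives

$$\|d\|^2=(\bar u-v_h,S^2d)\le ch^2\|d\|,$$

so $\|d\|\le ch^2$. The remaining difference

$$p(v_h)-p_h(v_h)=(S-S_h)(Sv_h-y_d)+S_h(S-S_h)v_h$$

has norm at most $ch^2$ by (2.3), because $a\le v_h\le b$. $\square$

The last lemma is the familiar error estimate for the midpoint rule, here with the curved cells taken into account. It is needed only for Theorem 2.3.

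**Lemma 3.3.** *We have $\|Qq-Rq\|\le ch^2$.*

*Proof.* Let $I_Tq$ be the affine interpolant of $q$ at the vertices of $T$. By (A1), the standard interpolation estimate $\|q-I_Tq\|_{L^\infty(T)}\le ch|q|_{H^2(T)}$ holds [5, §3.1]. The mean value of $I_Tq$ over $T$ is $(I_Tq)(x_T)$, whence

$$\Big|\int_T\big(q-q(x_T)\big)\,dx\Big|\le ch\,|T|\,|q|_{H^2(T)}.$$

On $\hat T\setminus T$, Lipschitz continuity gives $|q-q(x_T)|\le ch$. Consequently,

$$|Qq-Rq|\le ch\Big(|q|_{H^2(T)}+\frac{|\hat T\setminus T|}{|\hat T|}\Big)\quad\text{on }\hat T.$$

We square, integrate over $\hat T$, and sum. In view of $|\hat T\setminus T|\le|\hat T|\le ch^2$ and (2.1), the result is

$$\|Qq-Rq\|^2\le ch^4|q|_{H^2(\Omega)}^2+ch^2|\Omega\setminus\Omega_h|\le ch^4.\qquad\square$$

## 4. Superconvergence properties

Both theorems follow from a bound for $e_h=u_h-v_h\in U_h$. The function $\Pi$ is nondecreasing and has Lipschitz constant 1. Hence $(\Pi\alpha-\Pi\beta)^2\le(\alpha-\beta)(\Pi\alpha-\Pi\beta)$ for all real $\alpha,\beta$. We apply this pointwise with $\alpha=-\frac1\nu Qp_h(u_h)$ and $\beta=-\frac1\nu Q\bar p$, so that $\Pi\alpha=u_h$ and $\Pi\beta=v_h$. Since $Qe_h=e_h$ and $p_h(u_h)=p_h(v_h)+S_h^2e_h$, integration yields

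$$\nu\|e_h\|^2\le(\bar p-p_h(u_h),e_h)=(\bar p-p_h(v_h),e_h)-\|S_he_h\|^2\le\|\bar p-p_h(v_h)\|\,\|e_h\|.$$

Lemma 3.2 now gives

$$\|u_h-v_h\|\le ch^2. \tag{4.1}$$

*Proof of Theorem 2.3.* We have $w_h=\Pi(Rq)$ and $v_h=\Pi(Qq)$. By the Lipschitz continuity of $\Pi$, (4.1), and Lemma 3.3,

$$\|u_h-w_h\|\le\|u_h-v_h\|+\|Qq-Rq\|\le ch^2.\qquad\square$$

*Proof of Theorem 2.4.* By the Lipschitz continuity of $\Pi$, Lemma 3.2, and (4.1),

$$\nu\|\bar u-\tilde u\|\le\|\bar p-p_h(u_h)\|\le\|\bar p-p_h(v_h)\|+\|S_h^2(u_h-v_h)\|\le ch^2.\qquad\square$$

## 5. An example

The following example plays no role in the proofs. It shows that (1.4) does not follow from the other assumptions, so Theorems 2.3 and 2.4 apply to strictly more problems than their counterparts in [11].

Let $\Omega$ be the unit disc, and take $A=-\Delta$, $a_0=0$, $\nu=1$, $a=0$, and $b=1$. The function

$$q(x)=(1-|x|^2)\,x_1^5\sin(1/x_1),$$

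extended by zero to $x_1=0$, belongs to $C^2(\bar\Omega)$, vanishes on $\Gamma$, and satisfies $|q|\le1$. Choose $y_d=Sq^+-\Delta q\in L^\infty(\Omega)$. Then $p(q^+)=-q$, and $\bar u=q^+$ is the optimal control by Lemma 2.2.

On each line $x_1=1/(k\pi)$, $k\in\mathbb N$, we have $q=0$ and $D_1q\neq0$ inside $\Omega$, so $\nabla\bar u$ jumps across it. If such a line meets the interior of a triangle $T$, then $\bar u\notin W^{2,s}(T)$, and $T$ is part of $K_1$.

Fix $\varepsilon>0$ with $2\pi\varepsilon^2<1/(\rho\sigma)$, and let $h$ be small. Within the strip $0<x_1<\varepsilon\sqrt h$, neighboring lines are at most $2\pi\varepsilon^2h$ apart. By (A1), every triangle contains a disc of larger diameter. Thus all triangles contained in the strip are part of $K_1$. They cover the rectangle $(h,\varepsilon\sqrt h-h)\times(-\frac12,\frac12)$, and therefore

$$|K_1|\ge\varepsilon\sqrt h-2h.$$

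Condition (1.4) thus fails as $h\to0$ for every mesh family satisfying (A1) and (A2), whereas both estimates of order $h^2$ hold.
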